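# Eigenvalue Clustering with Kronecker Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $n$-by-$n$ symmetric positive definite matrix. For a preconditioner $M$, let $\kappa_k$ be the condition number of $M^{-1}A$ after $k$ eigenvalues are discarded. Let $\kappa_k^*$ be its infimum over Kronecker products of $d\ge2$ positive definite factors of given orders. We construct one such product that satisfies $\kappa_{O(k/\epsilon^2)}\le e^\epsilon(\kappa_k^*)^{d+1+\epsilon}$ for every $k$ at once, and we show that the exponent $d+1$ cannot be lowered. If $k$ is prescribed, then $\kappa_{O(k/\epsilon)}\le e^\epsilon(\kappa_k^*)^{1+\epsilon}$ can be achieved. The hidden constants depend only on $d$. Both constructions take a number of exact arithmetic operations that is polynomial in $n$, $1/\epsilon$, and $\log\operatorname{cond}(A)$. Under the Unique Games Conjecture, it is NP-hard to improve the order $1/\epsilon$ in the second bound when $d=2$. For two factors we also give a fast construction for small $k$, and we determine $\kappa_k^*$ for the Poisson problem up to constant factors.

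## 1 Introduction

Suppose $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $n=n_1\cdots n_d$, with $d\ge2$ and each $n_i\ge2$. Let $\mathcal K$ be the set of products $M=B_1\otimes\cdots\otimes B_d$ with SPD factors $B_i\in\mathbb R^{n_i\times n_i}$. For real $k\ge0$ define

$$\kappa_k(A,M)=\min\{\,b/a:\ 0<a\le b,\ \text{at most }k\text{ eigenvalues of }M^{-1}A\text{ lie outside }[a,b]\,\}.$$

Our subject is the problem

$$\kappa_k^*=\inf_{M\in\mathcal K}\kappa_k(A,M),\qquad k=0,1,2,\dots$$

The problem comes from the conjugate gradient method. If $\kappa=\kappa_k(A,M)$ and $\chi=\kappa_0(A,M)$, then in exact arithmetic

$$k+\left\lceil\tfrac12\sqrt\kappa\,\bigl(k\log\chi+\log(2/\eta)\bigr)\right\rceil\tag{1}$$

preconditioned steps reduce the $A$-norm of the error by a factor $\eta$. To see this, multiply a Chebyshev polynomial by one linear factor for each outlier, as in Axelsson and Lindskog (1986). A few stray eigenvalues thus do limited harm, even when they make the ordinary condition number very large.

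Van Loan and Pitsianis (1993) choose $M=B\otimes C$ by minimizing $\|A-M\|_F$, and they assess the result by looking for a cluster in the spectrum of $M^{-1}A$. The two goals can conflict. Take $n_1=n_2=m\ge3$, $E=e_1e_1^T$, and $A=I+t\,E\otimes E$. Then $\kappa_1^*=1$. Their singular value characterization gives a multiple of $(I+\beta E)\otimes(I+\beta E)$, where $\beta\to\infty$ as $t\to\infty$. For this $M$ we have $\kappa_k(A,M)\ge1+\beta$ whenever $k<2m-2$. One outlier has become about $2\sqrt n$ of them.

We show that near-optimal clustering can be obtained for every SPD matrix, whatever the sizes and eigenvectors of the outliers. Let $0<\epsilon\le1$.

- The minimizer of $\det(A+M)^2/\det M$ over $\mathcal K$ satisfies $\kappa_{O(d^3k/\epsilon)}\le e^\epsilon(\kappa_k^*)^{2d+1}$ for all $k$ and $\epsilon$ (Theorem 4.4).
- A refinement, depending on $\epsilon$ but not on $k$, satisfies $\kappa_{O(d^5k/\epsilon^2)}\le e^\epsilon(\kappa_k^*)^{d+1+\epsilon}$ for all $k$. No exponent below $d+1$ is possible (Theorems 5.1 and 5.2).
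- For a prescribed $k$ we obtain $\kappa_{O(d^3k/\epsilon)}\le e^\epsilon(\kappa_k^*)^{1+\epsilon}$. For $d=2$, the order $1/\epsilon$ is optimal among polynomial-time methods, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ (Theorems 5.3 and 5.5).
- If $d=2$ and $140(k+1)\le\min(n_1,n_2)$, then $\kappa_k\le2000(\kappa_k^*)^7$ can be reached with no additional outliers. For fixed $k$ and $n_1=n_2$ this takes $O(\Lambda n^{3/2})$ flops (Theorem 6.1).

Here and below $\Lambda=1+\log\operatorname{cond}(A)$. Flops are counted in exact arithmetic. Elementary functions have unit cost, and a symmetric eigendecomposition of order $n$ costs $O(n^3)$. We do not analyze rounding errors or optimize constants. Each step of the methods in §§3–5 costs as much as a dense solve with $A$, so those methods establish what is attainable in polynomial time. The method in §6 is the one that can be cheaper than solving the system.

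The matrix inequalities that we need are collected in §2, and a descent method is set up in §3. The central argument is in §4, where we show that the log-determinant minimizer behaves like a median. The optimal exponents and the lower bounds are in §5. The fast construction and the Poisson problem are treated in §6.

The closest earlier work falls into three groups. The case $k=0$ is studied by Jambulapati et al. (2023) for diagonal and other linear families. It is studied through geodesic convexity by Doğan, Ergür, and Tsigaridas (2025) and Li (2026), whose settings include Kronecker products. The use of that convexity for Kronecker structure goes back to Wiesel (2012). For $k>0$ these convexity results do not apply, and we know of no earlier approximation guarantee for Kronecker products.

Second, Oseledets and Tyrtyshnikov (2006) and Tudisco, Di Fiore, and Tyrtyshnikov (2013) seek preconditioners in a matrix algebra that leave a remainder of small rank plus small norm. Kazhdan and Polishchuk (2021) prove a related stability theorem for exact rank and a linear family.

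Third, determinant criteria for preconditioning appear in Kaporin (1994) and Bock and Andersen (2023). The criterion used here is a different one, the symmetric divergence of Chebbi and Moakher (2012) and Sra (2016). For diagonal $A$ its minimization is a smooth form of Tukey's (1977) median polish, and this analogy guided the proofs.

## 2 Equivalence up to Low Rank

For SPD matrices $X$ and $Y$, write $X\preceq_pY$ if $v^TXv\le v^TYv$ on a subspace of codimension at most $p$. By the minimax theorem, this says that at most $p$ eigenvalues of $Y^{-1}X$ exceed one. Equivalently, $X-Y$ has at most $p$ positive eigenvalues. In particular, $X\preceq_pY$ implies $Y^{-1}\preceq_pX^{-1}$.

Write $X\sim_{k,\ell}Y$ if at most $k$ eigenvalues of $Y^{-1}X$ lie outside $[e^{-\ell},e^\ell]$. This is the same as

$$X\preceq_pe^\ell Y\quad\text{and}\quad e^{-\ell}Y\preceq_qX\qquad\text{for some }p+q\le k.\tag{2}$$

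We call $N\in\mathcal K$ a *$(k,\ell)$-fit* if $A\sim_{k,\ell}N$. Since $\mathcal K$ is closed under positive scaling, a $(k,\ell)$-fit exists whenever $e^{2\ell}>\kappa_k^*$. The letter $c$ denotes a positive scalar whose value is immaterial. The geometric mean of $X$ and $Y$ is

$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}.$$

**Lemma 2.1** *The following hold for SPD matrices.*

*(a) The relation $\sim_{k,\ell}$ is symmetric. It is preserved by inversion, by a common congruence, and by passing to corresponding principal submatrices. If $\operatorname{rank}(X-Y)\le k$, then $X\sim_{k,0}Y$.*

*(b) If $X\sim_{k,\ell}Y$ and $Y\sim_{k',\ell'}Z$, then $X\sim_{k+k',\,\ell+\ell'}Z$.*

*(c) If $B_i\sim_{k_i,\ell_i}N_i$ for $i=1{:}d$, then $\bigotimes B_i\sim_{k,\ell}\bigotimes N_i$ with $k=\sum k_in/n_i$ and $\ell=\sum\ell_i$.*

*(d) If $X\sim_{k,\ell}Z$ and $Y\sim_{k',\ell'}Z$, then $X\#Y\sim_{k+k',\,(\ell+\ell')/2}Z$.*

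*(e) If $N=\bigotimes N_i\in\mathcal K$ and $k<n/n_i$, then $\operatorname{cond}(N_i)\le\kappa_k(I,N)$.*

**Proof.** Parts (a) and (b) follow from the definitions and (2), since codimensions at most add when subspaces are intersected. Part (c) holds because the eigenvalues of a Kronecker product are the products of the eigenvalues of its factors.

For (d), diagonalize $X$ and $Y$ by a congruence. The Cauchy–Schwarz inequality gives $v^T(X\#Y)v\le(v^TXv)^{1/2}(v^TYv)^{1/2}$, which yields the upper relation in (2). The lower one follows from $(X\#Y)^{-1}=X^{-1}\#Y^{-1}$.

For (e), the spectrum of $N$ contains $n/n_i$ disjoint pairs with ratio $\operatorname{cond}(N_i)$. At least one pair is free of outliers. $\square$

The Cayley transform turns a bound on rank into a bound on trace. Put

$$g(X)=(X-I)(X+I)^{-1},\qquad\psi(t)=g(e^t)=\tanh(t/2).$$

**Lemma 2.2** *If $X\preceq_pY$, then $g(X)\preceq g(Y)+R$ for some $R\succeq0$ with $tr(R)\le2p$.*

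**Proof.** From $X+I\preceq_pY+I$ we get $(Y+I)^{-1}\preceq_p(X+I)^{-1}$. Hence

$$g(X)-g(Y)=2\left[(Y+I)^{-1}-(X+I)^{-1}\right]$$

has at most $p$ positive eigenvalues, each less than 2. Let $R$ be its positive part. $\square$

## 3 The Descent Framework

Our objective functions all have the form

$$F_\rho(M)=\sum_{j=1}^n\rho\bigl(\log\lambda_j(M^{-1}A)\bigr),$$

where $\rho$ is twice continuously differentiable, is bounded below, and satisfies

$$0\le\rho''\le\beta,\qquad\sup\rho'-\inf\rho'\le2.$$

Let $\mathcal T_i$ be the space of matrices $I\otimes\cdots\otimes X_i\otimes\cdots\otimes I$ with $X_i$ symmetric, and let $\mathcal T=\mathcal T_1+\cdots+\mathcal T_d$. For any $M\in\mathcal K$, the matrices $M^{1/2}e^XM^{1/2}$ with $X\in\mathcal T$ are exactly the members of $\mathcal K$. The following calculation is a standard one in geodesic convexity.

**Lemma 3.1** *Suppose $M$ is SPD, $K=M^{-1/2}AM^{-1/2}$, $X$ is symmetric, and $f(s)=F_\rho(M^{1/2}e^{sX}M^{1/2})$. Then*

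$$f'(0)=-tr\bigl(X\rho'(\log K)\bigr),\qquad0\le f''(s)\le(\beta+1)\|X\|_F^2 .$$

**Proof.** We have $f(s)=tr\,\rho(\log K_s)$, where $K_s=e^{-sX/2}Ke^{-sX/2}$ has derivative $-(XK_s+K_sX)/2$. Thus $f'(s)=-tr(X\rho'(\log K_s))$.

Let $e^{t_a}$ be the eigenvalues of $K_s$, and let $x_{ab}$ be the entries of $X$ in an orthonormal eigenbasis of $K_s$. The divided-difference formula for the derivative of a matrix function (Bhatia 1997, Theorem V.3.3) gives

$$f''(s)=\sum_{a,b}x_{ab}^2\,\bigl(\rho'(t_a)-\rho'(t_b)\bigr)\,\tfrac12\coth\frac{t_a-t_b}2 .$$

The coefficient of $x_{ab}^2$ is read as $\rho''(t_a)$ when $t_a=t_b$. Each coefficient lies in $[0,\beta+1]$, because $\frac12\coth(u/2)\le1/u+1/2$ for $u>0$. $\square$

Let $\mathcal S$ be $\mathcal T$ or one of the $\mathcal T_i$. Orthogonal projection onto these spaces requires only partial traces.

**Framework 1.**

> $M=$ starting matrix in $\mathcal K$; $\tau=$ tolerance
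> **Repeat:**
> &emsp; $K\leftarrow M^{-1/2}AM^{-1/2}$
> &emsp; $X\leftarrow$ orthogonal projection of $\rho'(\log K)$ onto $\mathcal S$
> &emsp; **if** $\|X\|_F\le\tau$ **then** stop
> &emsp; $M\leftarrow M^{1/2}\exp\bigl(X/(\beta+1)\bigr)M^{1/2}$

A pass costs $O(n^3)$ flops. If $\mathcal S=\mathcal T_i$, then only the $i$th factor changes. By Lemma 3.1, every update lowers $F_\rho$ by at least $\tau^2/(2\beta+2)$, so the number of updates is at most

$$(2\beta+2)\bigl(F_\rho(M_{\rm start})-\inf F_\rho\bigr)/\tau^2.\tag{3}$$

If $\mathcal S=\mathcal T$, then convexity of $f$ shows that the final $M$ satisfies

$$F_\rho(M)\le F_\rho(N)+\tau\,\|\log(M^{-1/2}NM^{-1/2})\|_F\qquad\text{for all }N\in\mathcal K.\tag{4}$$

## 4 The Log-Determinant Approximation

For $|\alpha|\le1/2$ define $\rho_\alpha(t)=2\log\cosh(t/2)-\alpha t$. Then $\rho_\alpha'=\psi-\alpha$, we may take $\beta=1/2$, and $|t|-2\log2\le\rho_0(t)\le|t|$. The basic objective is

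$$F_{\rho_0}(M)=\log\frac{\det(A+M)^2}{4^n\det A\,\det M}.$$

Its sublevel sets in $\mathcal K$ are compact. Since $\rho_0''>0$, it is strictly convex along the nonconstant curves in Lemma 3.1. It therefore has a unique minimizer $M_A\in\mathcal K$.

With $K=M^{-1/2}AM^{-1/2}$, we say that $M$ has *defect at most $\Delta$* if the projection of $g(K)$ onto $\mathcal T$ has Frobenius norm at most $\Delta/\sqrt n$. The minimizer $M_A$ has defect zero. Framework 1, started at $\lambda_{\max}(A)I$, reaches defect at most $\Delta$ after $O(n^2\Lambda/\Delta^2)$ updates, by (3).

To compare such an $M$ with an arbitrary fit, we first replace the matrices by scalar random variables. No commutativity between $A$ and the fit is assumed.

**Lemma 4.1** *Suppose $M=\bigotimes B_i\in\mathcal K$ and $N=\bigotimes N_i$ is a $(k,\ell)$-fit. Let $\omega=(\omega_1,\dots,\omega_d)$ be uniform on $\prod_i\{1,\dots,n_i\}$. Let $x_i$ be the logarithm of the $\omega_i$th eigenvalue of $B_i^{-1}N_i$, and put*

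$$S=x_1+\cdots+x_d,\qquad\varphi_i(t)=\mathbb E\,\psi(t+S-x_i).$$

*There are functions $\gamma(\omega)\in[-1,1]$ and $r(\omega)\ge0$ such that*

$$\psi(S-\ell)-r\le\gamma\le\psi(S+\ell)+r.\tag{5}$$

*Moreover, suppose the projection of $g(K)-\alpha I$ onto $\mathcal T_i$ has Frobenius norm at most $\Delta/\sqrt n$. Then the function $\zeta_i=\mathbb E[r\mid\omega_i]+\bigl|\mathbb E[\gamma\mid\omega_i]-\alpha\bigr|$ satisfies*

$$\mathbb E\,\zeta_i\le\mu:=\frac{2k+\Delta}n,\qquad\varphi_i(x_i-\ell)-\zeta_i\le\alpha\le\varphi_i(x_i+\ell)+\zeta_i.\tag{6}$$

**Proof.** Put $\tilde N=M^{-1/2}NM^{-1/2}$, so that $K\sim_{k,\ell}\tilde N$. A Kronecker product of orthogonal matrices diagonalizes $\tilde N$ and preserves every $\mathcal T_i$. In this basis, the diagonal entry of $\tilde N$ at $\omega$ is $e^S$. By (2) and Lemma 2.2,

$$g(e^{-\ell}\tilde N)-R_-\preceq g(K)\preceq g(e^\ell\tilde N)+R_+,$$

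where $R_\pm\succeq0$ and $tr(R_++R_-)\le2k$. Let $\gamma$ and $r$ be the diagonal entries at $\omega$ of $g(K)$ and $R_++R_-$. This gives (5) and $\mathbb E\,r\le2k/n$.

The diagonal entry at $\omega$ of the projection of $g(K)-\alpha I$ onto $\mathcal T_i$ is $\mathbb E[\gamma\mid\omega_i]-\alpha$. By Cauchy–Schwarz, its mean absolute value is at most $\Delta/n$. This proves the first part of (6). The second part follows by taking conditional expectations in (5). $\square$

For $\alpha=0$, (6) says roughly that $-x_i$ is within $\ell$ of a median of the sum of the other variables. This alone does not locate $x_i$, because that sum could have a wide gap at its median. The next lemma uses the stationarity conditions for the other factors to rule out such a gap.

**Lemma 4.2** *In the setting of Lemma 4.1, suppose $\alpha=0$ and $M$ has defect at most $\Delta$. Let $0<\delta\le1$ and $\theta=\delta/(35d)$, and assume $\mu\le\theta$. Then for each $i$, the values of $x_i$ at any two indices with $\zeta_i\le\theta$ differ by less than $4\ell+2\delta$.*

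**Proof.** Take $i=1$, and suppose that two such values satisfy $b-a\ge4\ell+2\delta$. Define

$$z=\tfrac12(a+b)+x_2+\cdots+x_d,\qquad h=\begin{cases}1&z\ge0,\\-1&z<0.\end{cases}$$

We show that $h$ is nearly balanced and close to $\gamma$, and then that this is impossible.

Applying (6) at $b$ and at $a$ gives

$$\mathbb E\,\psi(z+\ell+\delta)\le\theta,\qquad\mathbb E\,\psi(z-\ell-\delta)\ge-\theta.\tag{7}$$

In particular, $|\mathbb E\,\psi(z)|\le\theta$. Let $\sigma(t)=1-\psi(t)=2/(1+e^t)$. This function is decreasing. For $t\ge0$ it satisfies $\sigma(t+\delta)\le\sigma(t)\sigma(\delta)$, since $(e^t-1)(e^\delta-1)\ge0$. Therefore

$$\begin{aligned}\psi(z+\ell+\delta)-\psi(z-\ell-\delta)&=\sigma(|z|-\ell-\delta)-\sigma(|z|+\ell+\delta)\\&\ge\psi(\delta)\,\sigma(|z|-\ell).\end{aligned}$$

As $\psi(\delta)\ge0.46\,\delta$, it follows from (7) that

$$\mathbb E\,\sigma(|z|-\ell)\le\frac{2\theta}{0.46\,\delta}\le\eta:=\frac1{8d}.$$

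Note that $\theta\le\eta/4$. Since $|h-\psi(z)|=\sigma(|z|)\le\sigma(|z|-\ell)$, we obtain

$$|\mathbb E\,h|\le\eta+\theta.\tag{8}$$

Now fix $\omega_1$. If $x_1\ge(a+b)/2$, then $S\ge z$. Where $h=1$, (5) gives $h-\gamma\le\sigma(|z|-\ell)+r$. Where $h=-1$, we have $h-\gamma\le0$. Thus

$$(h-\gamma)_+\le\sigma(|z|-\ell)+r.$$

If $x_1<(a+b)/2$, the same bound holds for $(\gamma-h)_+$. In either case, the identity $|u|=2u_+-u$ and the independence of $z$ and $\omega_1$ give

$$\mathbb E\bigl[\,|h-\gamma|\bigm|\omega_1\bigr]\le2\eta+|\mathbb E\,h|+2\zeta_1 .$$

Using (8) and $\mathbb E\,\zeta_1\le\theta$, we conclude that

$$\mathbb E\,|h-\gamma|\le3\eta+3\theta.\tag{9}$$

For $j\ge2$, let $x_j'$ be an independent copy of $x_j$, and let $h^{(j)}$ be the value of $h$ when $x_j'$ replaces $x_j$. Put $V_j=\mathbb E[\operatorname{sign}(x_j-x_j')\mid\omega_j]$. Because $h$ is nondecreasing in $x_j$,

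$$(h-h^{(j)})^2=2(h-h^{(j)})\operatorname{sign}(x_j-x_j').$$

Exchanging $x_j$ and $x_j'$ shows that the expectation of this quantity is $4\,\mathbb E[hV_j]$. Since $V_j$ depends only on $\omega_j$ and $|V_j|\le1$, (6) and (9) give

$$\mathbb E[hV_j]\le\mathbb E\,|h-\gamma|+\mathbb E\,\zeta_j\le3\eta+4\theta\le4\eta.$$

The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) now yields

$$\operatorname{Var}(h)\le\frac12\sum_{j=2}^d\mathbb E\,(h-h^{(j)})^2\le8(d-1)\eta=1-\frac1d .$$

But (8) gives $\operatorname{Var}(h)\ge1-(5\eta/4)^2>1-1/d$, a contradiction. $\square$

**Corollary 4.3** *Suppose $M=\bigotimes B_i$ has defect at most $\Delta$, $N=\bigotimes N_i$ is a $(k,\ell)$-fit, and $0<\delta\le1$. Then there are scalars $c_i>0$ such that*

$$B_i\sim_{k_i,\,2\ell+\delta}c_iN_i,\qquad k_i=\frac{35d}\delta\,(2k+\Delta)\,\frac{n_i}n .$$

**Proof.** Note that $k_i=n_i\mu/\theta$. If $\mu>\theta$, there is nothing to prove. Otherwise, Markov's inequality shows that $\zeta_i>\theta$ for at most $k_i$ indices. By Lemma 4.2, the remaining values of $x_i$ lie in an interval of length $4\ell+2\delta$. $\square$

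**Theorem 4.4** *For every SPD matrix $A$, every integer $k\ge0$, and every $0<\epsilon\le1$, the minimizer $M_A$ satisfies*

$$\kappa_{141d^3k/\epsilon}(A,M_A)\le e^\epsilon(\kappa_k^*)^{2d+1}.$$

**Proof.** Let $N$ be a $(k,\ell)$-fit, and apply Corollary 4.3 with $\Delta=0$ and $\delta=\epsilon/(2d)$. By Lemma 2.1(b,c), $A\sim_{k',\ell'}cM_A$ with

$$k'=k+140d^3k/\epsilon,\qquad\ell'=(2d+1)\ell+\epsilon/2.$$

Now let $e^{2\ell}$ decrease to $\kappa_k^*$. $\square$

## 5 Optimal Exponents

The best exponent depends on whether one preconditioner must serve every $k$ or only a prescribed one. We treat the two cases in turn, each with a lower bound.

### 5.1 All Values of $k$ at Once

A median may sit anywhere in a gap of a distribution, and this is the source of the $2d$ in Theorem 4.4. An average of quantiles has no such freedom. The parameter $\alpha$ supplies matrix quantiles, and Lemma 2.1(d) allows us to average them.

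**Theorem 5.1** *Given an SPD matrix $A$ and $0<\epsilon\le1$, one can compute $M\in\mathcal K$, in a number of flops polynomial in $n$, $1/\epsilon$, and $\Lambda$, such that*

$$\kappa_{1025d^5k/\epsilon^2}(A,M)\le e^\epsilon(\kappa_k^*)^{d+1+\epsilon}\qquad\text{for every integer }k\ge0.$$

**Proof.** Let $J$ be a power of two with $8d^2/\epsilon\le J<16d^2/\epsilon$, and put $\Delta=1/(4dJ^2)$. The construction has three steps.

1. Compute $M^0=\bigotimes B_i$ with defect at most $\Delta$.
2. For $i=1{:}d$ and $j=1{:}J$, run Framework 1 from $M^0$ with $\mathcal S=\mathcal T_i$, $\tau=\Delta/\sqrt n$, and $\rho=\rho_{\alpha_j}$, where $\alpha_j=-\frac12+(j-\frac12)/J$. Call the new $i$th factor $B_{ij}$.
3. Combine $B_{i1},\dots,B_{iJ}$ by geometric means in a balanced binary tree to obtain $\hat B_i$. Return $M=\bigotimes\hat B_i$.

Each objective in step 2 starts at a value $O(n\Lambda)$ and is at least $-2n\log2$. By (3), the work is polynomial.

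Let $N=\bigotimes N_i$ be a $(k,\ell)$-fit and put $\mu=(2k+\Delta)/n$. We claim that

$$N\sim_{\,2dJ^2\mu n,\ d\ell+\epsilon(\ell+1)/4}\ cM.\tag{10}$$

This is vacuous if $35d^2\mu>1/10$, for then $2dJ^2\mu>1$. So assume $35d^2\mu\le1/10$.

Fix $i$ and apply Lemma 4.1 to each of the $J$ runs. The factors other than the $i$th are the same in all of them, and hence so is $\varphi_i$. This function is continuous and increases strictly from $-1$ to $1$. Define $\xi_j$ by $\varphi_i(\xi_j)=-\frac12+j/J$ for $j=0{:}J$.

In run $j$, we have $\zeta_i\le1/(2J)$ at all but at most $2J\mu n_i$ indices. At those where this holds, (6) gives

$$\xi_{j-1}-\ell\le x_i\le\xi_j+\ell .$$

Consequently,

$$N_i\sim_{\,2J\mu n_i,\ \ell+(\xi_j-\xi_{j-1})/2}\ c_{ij}B_{ij}$$

for some $c_{ij}>0$. Under repeated use of Lemma 2.1(d) the widths telescope, and we get

$$N_i\sim_{\,2J^2\mu n_i,\ \ell+(\xi_J-\xi_0)/(2J)}\ c\hat B_i.\tag{11}$$

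It remains to bound $\xi_J-\xi_0$. Apply Corollary 4.3 to $M^0$ with $\delta=1$. With probability at least $9/10$, the variable $S-x_i$ lies within $w=(d-1)(2\ell+1)$ of some fixed number $y$. Since $0.9\,\psi(2)-0.1>1/2$, we have

$$\varphi_i(-y+w+2)>\tfrac12,\qquad\varphi_i(-y-w-2)<-\tfrac12.$$

Thus $\xi_J-\xi_0\le2w+4\le4d(\ell+1)$. Now (10) follows from (11) and Lemma 2.1(c).

Finally, combine (10) with $A\sim_{k,\ell}N$. The number of outliers is an integer no larger than $(1+4dJ^2)k+\frac12$, so it is at most $(1+4dJ^2)k\le1025d^5k/\epsilon^2$. The other eigenvalues lie in an interval whose endpoints have ratio at most $e^\epsilon(e^{2\ell})^{d+1+\epsilon}$. Since $M$ does not depend on $k$, $\ell$, or $N$, the theorem follows. $\square$

### 5.2 Necessity of the Exponent $d+1$

The following obstruction applies no matter how $M$ is computed.

**Theorem 5.2** *Suppose $d\ge2$, $C\ge1$, and $0\le p<d+1$. There are orders $n_1=\cdots=n_d=m$ and a diagonal SPD matrix $A$ such that no $M\in\mathcal K$ satisfies $\kappa_{Ck}(A,M)\le C(\kappa_k^*)^p$ for all integers $k\ge0$.*

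**Proof.** Take $m>2(C+1)d^2$. Let $u(1)=1$, $u(2)=-1$, and $u(j)=0$ otherwise. Put $U(\omega)=\sum_iu(\omega_i)$, and define $A=\operatorname{diag}(e^{\ell a(\omega)})$ by

$$a(\omega)=\begin{cases}0&|U|\le1,\\U+\operatorname{sign}(U)&|U|\ge2.\end{cases}$$

Then $\operatorname{cond}(A)=e^{2(d+1)\ell}$. Since $|a-U|\le1$ and $\operatorname{diag}(e^{\ell U})\in\mathcal K$, we have $\kappa_0^*\le e^{2\ell}$. Also $\operatorname{rank}(A-I)\le k:=2d^2m^{d-2}$, so $\kappa_k^*=1$.

Suppose $\kappa_{Ck}(A,M)\le C$. Then $\kappa_{(C+1)k}(I,M)\le C$. As $(C+1)k<m^{d-1}$, Lemma 2.1(e) gives $\operatorname{cond}(M)\le C^d$. Hence

$$\kappa_0(A,M)\ge e^{2(d+1)\ell}/C^d,$$

and this exceeds $Ce^{2p\ell}$ when $\ell$ is large. $\square$

### 5.3 A Prescribed Value of $k$

For a given $k$, it is natural to penalize the logarithm of each eigenvalue by its distance from a target interval. Applied directly, this approach charges an outlier according to its size, which we do not control. The results of §4 let us cap those sizes first.

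**Theorem 5.3** *Given an SPD matrix $A$, an integer $k\ge0$, and $0<\epsilon\le1$, one can compute $M\in\mathcal K$, in a number of flops polynomial in $n$, $1/\epsilon$, and $\Lambda$, such that*

$$\kappa_{16000d^3k/\epsilon}(A,M)\le e^\epsilon(\kappa_k^*)^{1+\epsilon}.$$

**Proof.** Put $k'=71d^2k$. We may assume $3k'<n$, since otherwise any $M$ will do. Among the numbers $\ell=j\epsilon/8$ with $j=1{:}\lceil8\Lambda/\epsilon\rceil$, there is one with

$$\log\kappa_k^*<2\ell\le\log\kappa_k^*+\epsilon/4.\tag{12}$$

We run the procedure below for each of these numbers and keep the best result. In the analysis, $\ell$ satisfies (12) and $N$ is a $(k,\ell)$-fit.

Compute $M^0$ with defect at most $1/(70d^2)$. After a Kronecker congruence we may assume $M^0=I$. By Corollary 4.3 with $\delta=1$, all but at most $k_i$ eigenvalues of $N_i$ lie in an interval with endpoint ratio $e^{4\ell+2}$. Move the exceptional eigenvalues into that interval, and call the resulting product $N'$. The rank of $N-N'$ is an integer no larger than $70d^2k+\frac12$. Therefore

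$$A\sim_{k',\ell}N',\qquad\log\operatorname{cond}(N')\le d(4\ell+2).$$

It follows that $\log\kappa_{k'}(A,I)\le2\ell+d(4\ell+2)$.

Order the eigenvalues of $A$ increasingly. Form $\tilde A$ by replacing the $k'$ smallest with $\lambda_{k'+1}$ and the $k'$ largest with $\lambda_{n-k'}$. This requires no knowledge of $N$, and it gives

$$A\sim_{2k',0}\tilde A,\qquad\tilde A\sim_{3k',\ell}N',\qquad\log\operatorname{cond}(\tilde A)\le2\ell+d(4\ell+2).$$

At least one eigenvalue of $(N')^{-1}\tilde A$ lies in $[e^{-\ell},e^\ell]$. By the two bounds on condition numbers, every eigenvalue $e^t$ of this matrix satisfies

$$|t|-\ell\le2\ell+2d(4\ell+2)\le9d(\ell+1).\tag{13}$$

Put $v=\epsilon(\ell+1)/8$. Choose an even $\rho$ that vanishes on $[-\ell,\ell]$, and whose derivative rises from 0 to 1 on $[\ell,\ell+v]$ and stays there, with $\rho''$ continuous and $0\le\rho''\le2/v$. Then

$$(|t|-\ell-v)_+\le\rho(t)\le(|t|-\ell)_+ .$$

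Define $F_\rho$ with $\tilde A$ in place of $A$. By (13), $F_\rho(N')\le27dk'(\ell+1)$.

Run Framework 1 with $\mathcal S=\mathcal T$ from $\lambda_{\max}(\tilde A)I$. At every iterate, and also at $N'$, the objective is $O(dn(\ell+1))$. The logarithms of their eigenvalues relative to $\tilde A$ are therefore $O(dn(\ell+1))$ in magnitude, and the norm in (4) with $N=N'$ is $O(dn^{3/2}(\ell+1))$. Taking $\tau$ to be a small absolute constant times $\epsilon/(dn^{3/2})$, we obtain

$$F_\rho(M)\le27dk'(\ell+1)+v/2.$$

Since $\log\operatorname{cond}(\tilde A)=O(d\Lambda)$ and $\beta\le16/\epsilon$, (3) bounds the work polynomially for every trial value of $\ell$.

Each eigenvalue $e^t$ of $M^{-1}\tilde A$ with $|t|>\ell+2v$ contributes more than $v$ to $F_\rho(M)$. So there are at most $216dk'/\epsilon+\frac12$ of them, and in particular none if $k=0$. Returning to $A$ adds at most $2k'$ outliers, for a total of at most $218dk'/\epsilon\le16000d^3k/\epsilon$. Finally, (12) gives

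$$2(\ell+2v)\le(1+\epsilon)\log\kappa_k^*+\epsilon.\qquad\square$$

### 5.4 Hardness

We next show that the factor $1/\epsilon$ in Theorem 5.3 has the right order. The hard matrices are diagonal, but their preconditioners need not be. The following lemma extracts diagonal factors from arbitrary ones. Its first step is of the kind used in the Hadamard product inequality of Oppenheim (1930).

**Lemma 5.4** *Suppose $A=\operatorname{diag}(a_{uv})$, $k$ is an integer, and $B\otimes C$ is a $(k,\ell)$-fit. Put*

$$b_u=\bigl(B_{uu}/(B^{-1})_{uu}\bigr)^{1/2},\qquad c_v=\bigl(C_{vv}/(C^{-1})_{vv}\bigr)^{1/2}.$$

*After at most $2k$ rows and columns in total are deleted from the array $(a_{uv})$, every remaining pair satisfies*

$$\bigl|\log\bigl(a_{uv}/(b_uc_v)\bigr)\bigr|\le\ell+\log2.\tag{14}$$

**Proof.** Let $\mathcal P$ be a set of pairs, no two in the same row or column. Let $H$ be the principal submatrix of $B\otimes C$ indexed by $\mathcal P$, and fix $j=(u,v)\in\mathcal P$.

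We have $C\succeq e_ve_v^T/(C^{-1})_{vv}$. Since $j$ is the only member of $\mathcal P$ in column $v$, it follows that

$$H\succeq\frac{B_{uu}}{(C^{-1})_{vv}}\,e_je_j^T,\qquad\text{and likewise}\qquad H\succeq\frac{C_{vv}}{(B^{-1})_{uu}}\,e_je_j^T .$$

The geometric mean of the two coefficients is $b_uc_v$. Hence $(H^{-1})_{jj}\le1/(b_uc_v)$.

Choose $p+q\le k$ with $B\otimes C\preceq_pe^\ell A$ and $(B\otimes C)^{-1}\preceq_qe^\ell A^{-1}$. Let $D$ be the submatrix of $e^\ell A$ indexed by $\mathcal P$. Then $H\preceq_pD$, so $D^{1/2}H^{-1}D^{1/2}\succeq I-\Pi$ for an orthogonal projector $\Pi$ of rank at most $p$. Comparing diagonal entries gives

$$e^\ell a_{uv}/(b_uc_v)\ge1-\Pi_{jj}.$$

At most $2p$ of the $\Pi_{jj}$ exceed $1/2$. Thus at most $2p$ members of $\mathcal P$ have $b_uc_v>2e^\ell a_{uv}$.

Inverting $B$ and $C$ replaces $b_u$ and $c_v$ by their reciprocals. So at most $2q$ members violate (14) on the other side. The violating pairs therefore contain no matching of size greater than $2k$. By König's theorem they can be covered by $2k$ rows and columns. $\square$

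We use the following consequence of Svensson (2013; Theorem 1.1 of the arXiv version, with $k=h$ and $\epsilon=1/h$). Assume the Unique Games Conjecture of Khot (2002), and fix an integer $h\ge2$. For a directed acyclic graph on $m$ vertices, it is NP-hard to distinguish between these two cases:

- **Yes:** some set of at most $2m/h$ vertices meets every path with $h$ vertices.
- **No:** every induced subgraph on at least $m/2$ vertices has a path with at least $\sqrt m$ vertices.

**Theorem 5.5** *Assume the Unique Games Conjecture, and fix $d=2$ and $0<\epsilon\le1/256$. Given $k$ and a diagonal SPD matrix $A$, it is NP-hard to find $M\in\mathcal K$ with*

$$\kappa_{k/(256\epsilon)}(A,M)\le e^\epsilon(\kappa_k^*)^{1+\epsilon}.$$

**Proof.** Put $h=\lfloor1/(16\epsilon)\rfloor$, so that $1/32\le h\epsilon\le1/16$. Given a graph on $m>4h^2$ vertices, let $n_1=n_2=m$, $k=\lfloor2m/h\rfloor$, and $a_{uv}=256^{w_{uv}}$, where

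$$w_{uv}=\begin{cases}h+1&u=v,\\-h&\text{there is an arc }v\to u,\\0&\text{otherwise.}\end{cases}$$

For scalars $b_u=256^{-y_u}$ and $c_v=256^{z_v}$, the base-256 logarithm of $a_{uv}/(b_uc_v)$ is $w_{uv}+y_u-z_v$.

In the Yes case, let $Z$ be the set that meets all paths with $h$ vertices. For $v\in Z$, put $y_v=h$ and $z_v=0$. For $v\notin Z$, let $z_v$ be the number of vertices on a longest path that avoids $Z$ and ends at $v$, and put $y_v=z_v-1$.

All these numbers lie in $[0,h]$, and $y_u\ge z_v$ for every arc $v\to u$. Thus $|w_{uv}+y_u-z_v|\le h$ except when $u=v\in Z$, which shows that $\kappa_k^*\le256^{2h}$. Since $k/(256\epsilon)\le m/4$, any $M$ as in the theorem has

$$\kappa_{m/4}(A,M)\le e^\epsilon\,256^{2h\epsilon}\,256^{2h}<3\cdot256^{2h}.$$

Conversely, suppose some $M\in\mathcal K$ has $\kappa_{m/4}(A,M)\le4\cdot256^{2h}$. Scale $M$ and apply Lemma 5.4. We obtain numbers $y_u,z_v$ and a set $W$ of at least $m/2$ vertices such that

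$$|w_{uv}+y_u-z_v|\le h+\tfrac14\qquad(u,v\in W).$$

Within $W$, therefore, $z_v\ge y_v+\frac34$ at each vertex and $y_u\ge z_v-\frac14$ along each arc $v\to u$. For a path $v_1\to\cdots\to v_L$ in $W$ with $L\ge2$, summing gives

$$z_{v_L}-y_{v_1}\ge L/2+\tfrac14 .$$

The graph is acyclic, so $w_{v_1v_L}=0$, and the left side is at most $h+\frac14$. Hence $L\le2h<\sqrt m$, and we are not in the No case.

Estimating $\kappa_{m/4}(A,M)$ to within ten percent, which takes polynomial time, thus separates the two cases. $\square$

## 6 Preconditioners with Two Factors

### 6.1 A Fast Construction

When $k$ is small compared with the orders of the factors, the numbers $k_i$ in Corollary 4.3 are less than one. The factors are then controlled in every direction. This remains true for small principal submatrices of $A$, so most of $A$ need not be examined.

Let $d=2$, and index the rows and columns of $A$ by pairs. Write $X:Y=(X^{-1}+Y^{-1})^{-1}$ for the parallel sum, which is monotone in each argument. Let $tr_2$ replace each $s$-by-$s$ block of a matrix by its trace.

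**Framework 2.**

> $s\leftarrow140(k+1)$
> Apply Framework 1 with $\rho_0$ to the principal submatrix of $A$ on $\{1{:}s\}\times\{1{:}s\}$, obtaining $\hat B\otimes\hat C$ with defect at most 1.
> $A_1\leftarrow$ principal submatrix of $A$ on $\{1{:}n_1\}\times\{1{:}s\}$
> $A'\leftarrow(I\otimes\hat C^{-1/2})\,A_1\,(I\otimes\hat C^{-1/2})$
> $B\leftarrow\lambda_{\max}(A')\,I$
> **Repeat** $1+\lceil2\log\operatorname{cond}(A')\rceil$ **times:**
> &emsp; $B\leftarrow\frac12B+\frac1s\,tr_2\bigl(A':(B\otimes I_s)\bigr)$
> Compute $C$ in the same way, with the two factors interchanged.

**Theorem 6.1** *Suppose $A$ is SPD, $d=2$, and $140(k+1)\le\min(n_1,n_2)$. Framework 2 returns SPD factors with*

$$\kappa_k(A,B\otimes C)\le2000\,(\kappa_k^*)^7.$$

*It reads $O((k+1)^2(n_1^2+n_2^2))$ entries of $A$ and requires*

$$O\bigl(\Lambda\,[(k+1)^3(n_1^3+n_2^3)+(k+1)^{10}]\bigr)\ \text{flops.}$$

**Proof.** Let $N_1\otimes N_2$ be a $(k,\ell)$-fit with $e^{2\ell}\le2\operatorname{cond}(A)$. Its principal submatrices are $(k,\ell)$-fits for the corresponding submatrices of $A$.

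Apply Corollary 4.3 to the $s^2$-by-$s^2$ submatrix with $\Delta=\delta=1$. There $k_i=70(2k+1)/s<1$, so

$$\hat C\sim_{0,\,2\ell+1}cN_2(1{:}s,1{:}s).\tag{15}$$

Hence $A'\sim_{k,\ell'}Z\otimes I_s$, where $\ell'=3\ell+1$ and $Z$ is a multiple of $N_1$. Put $Z_\pm=e^{\pm\ell'}Z$.

Use Lemma 2.2 after a congruence by $B^{-1/2}\otimes I$, noting that $K:I=\frac12(I+g(K))$. Since $tr_2(R)\preceq tr(R)\,I$ for $R\succeq0$, we obtain

$$(Z_-:B)-\frac ksB\ \preceq\ \frac1s\,tr_2\bigl(A':(B\otimes I)\bigr)\ \preceq\ (Z_+:B)+\frac ksB .$$

Here $k/s<0.01$. Consequently, if $\frac12Z_-\preceq B\preceq\nu Z_+$, then the next iterate satisfies

$$\tfrac12Z_-\preceq\bigl(0.245+\tfrac13\bigr)Z_-\preceq B_{\rm new}\preceq(0.51\,\nu+1)Z_+ .$$

For any $u\ne0$, the space $u\otimes\mathbb R^s$ has dimension greater than $k$, so it meets each of the subspaces in (2) nontrivially. This shows that $Z_-\preceq\lambda_{\max}(A')I$ and $\lambda_{\min}(A')I\preceq Z_+$. The starting matrix therefore satisfies the hypothesis above with $\nu=\operatorname{cond}(A')$.

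After the stated number of steps, $\frac12Z_-\preceq B\preceq3Z_+$. Thus $\kappa_0(N_1,B)\le6e^{6\ell+2}$, and the same bound holds for $\kappa_0(N_2,C)$. By Lemma 2.1(b,c),

$$\kappa_k(A,B\otimes C)\le36e^4\,e^{14\ell}\le2000\,(e^{2\ell})^7 .$$

Let $e^{2\ell}$ decrease to $\kappa_k^*$ to get the first claim.

Lemma 2.1(e) gives $\operatorname{cond}(N_2)\le e^{2\ell}\operatorname{cond}(A)$. Together with (15), this shows that $\log\operatorname{cond}(A')=O(\Lambda)$. The loop thus has $O(\Lambda)$ steps of $O(s^3n_1^3)$ flops each, and the computation of $C$ is analogous. The initial call makes $O(s^4\Lambda)$ passes of $O(s^6)$ flops each. $\square$

For fixed $k$ and $n_1=n_2$, the cost is $O(\Lambda n^{3/2})$. Apart from the factor $\Lambda$, this is the cost of one solve with a dense $B\otimes C$.

By Lemma 2.1(e), the output also satisfies $\log\kappa_0(A,B\otimes C)=O(\Lambda)$. So (1) bounds the number of conjugate gradient steps by

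$$O\bigl((\kappa_k^*)^{7/2}\,[(k+1)\Lambda+\log(1/\eta)]\bigr).$$

### 6.2 The Poisson Problem

Van Loan and Pitsianis examine clustering for

$$A=T\otimes I+I\otimes T,\qquad n=m^2,$$

where $T$ is the $m$-by-$m$ tridiagonal matrix with stencil $[-1\ \ 2\ \ {-1}]$. Its eigenvalues are $\lambda_j=4\sin^2\bigl(j\pi/(2m+2)\bigr)$. In what follows, $\asymp$ means equality up to absolute constant factors, so that $\lambda_j\asymp j^2/m^2$. For this matrix we can determine both the best possible clustering and that of the Frobenius minimizer $M_F$.

**Theorem 6.2** *If $k\ge0$ is an integer and $4(\sqrt k+1)\le m$, then*

$$\kappa_k^*\asymp\sqrt{\frac n{k+1}},\qquad\kappa_k(A,M_F)\asymp\frac n{k+1}.$$

**Proof.** Put $r=\lfloor\sqrt k\rfloor+1$. Then $(r-1)^2\le k<r^2$ and $4r\le m$.

For the upper bound on $\kappa_k^*$, take $M=(T+aI)\otimes(T+aI)$ with $a=\sqrt{\lambda_r}$. The eigenvalues of $M^{-1}A$ are

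$$\frac{\lambda_i+\lambda_j}{\lambda_i\lambda_j+a(\lambda_i+\lambda_j)+a^2}.$$

All are at most $1/a$. If $\max(i,j)\ge r$, then they are at least $1/5$, because $\lambda_i\lambda_j\le2(\lambda_i+\lambda_j)$, $a\le2$, and $a^2\le\lambda_i+\lambda_j$. Thus $\kappa_k^*\le5/a\asymp m/r$.

For the lower bound, let $B\otimes C$ be any $(k,\ell)$-fit. Let $E_0$ and $E_1$ be spanned by the first $2r$ and the last $2r$ eigenvectors of $T$. Let $b_i$ be the $r$th eigenvalue of the compression of $B$ to $E_i$. Then $E_i$ has an $r$-dimensional subspace on which the Rayleigh quotient of $B$ is at least $b_i$, and another on which it is at most $b_i$. Define $c_i$ from $C$ in the same way.

A Kronecker product of two such subspaces has dimension $r^2>k$, so it meets each subspace in (2) nontrivially. Since $T\preceq\lambda_{2r}I$ on $E_0$ and $2I\preceq T\preceq4I$ on $E_1$, we obtain

$$e^{-\ell}b_0c_0\le2\lambda_{2r},\qquad e^{-\ell}b_1c_1\le8,\qquad e^\ell b_0c_1\ge2,\qquad e^\ell b_1c_0\ge2 .$$

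Eliminating the $b_i$ and $c_i$ gives $e^{2\ell}\ge1/(2\sqrt{\lambda_{2r}})\asymp m/r$.

By Corollary 2.2 of Van Loan and Pitsianis (1993), the factors of $M_F$ are given by the dominant singular vectors of

$$vec(T)\,vec(I)^T+vec(I)\,vec(T)^T.$$

Both factors are therefore multiples of $T+(\|T\|_F/\sqrt m)\,I$. The shift is at least 2, so $\operatorname{cond}(M_F)\le9$. Hence $\kappa_k(A,M_F)\asymp\kappa_k(A,I)$.

Discarding the eigenvalues of $A$ with $i,j<r$ gives $\kappa_k(A,I)\le8/\lambda_r$. On the other hand, $A$ has more than $k$ eigenvalues that are at most $2\lambda_r$, and more than $k$ that are at least 4. So $\kappa_k(A,I)\ge2/\lambda_r$, which completes the proof. $\square$

For this problem, the Frobenius minimizer changes $\kappa_k$ only by a bounded factor, while the best Kronecker product reduces it to the order of its square root. No Kronecker product keeps all but $o(n)$ of the eigenvalues in an interval of bounded ratio.
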